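# Schatten Exponents of Asynchronous Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAsync averages stale local models into the global model, with a weight that depends on the staleness. We ask which global minimizer it selects, and how the weighting function affects the choice. We prove that under small label noise FedAsync descends an explicit convex spectral function of the Hessian. In the limit of small learning rates, the powers $\operatorname{tr}(\nabla^2F)^p$ that can arise are exactly those with $1\le p\le2$. Large constant staleness gives $p=3/2$, and widely spread uniform staleness gives $p=2$. Polynomial weights with exponent $a$, under a staleness tail of index $\eta$, give $p=1/(a+\eta)$ when $1/2<a+\eta<1$. Hinge weights restore the value $p=1$ of SGD. In a sparse regression model with $N$ examples, the selected predictor has test error $N^{-(2-p)/(p-1)}$ up to logarithmic factors. Thus the weighting function sets the exponent of the learning curve.

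## 1 Introduction

Federated learning trains one model on data held by many devices, some of which respond very late. FedAsync, due to Xie, Koyejo and Gupta [1], does not wait for them. Whenever a local model arrives, the server averages it into the global model with weight $\alpha s(t-\tau)$, where $t-\tau$ is the staleness. Three weighting functions $s$ are proposed in [1]: constant, polynomial and hinge.

The analysis in [1], like later analyses of asynchronous federated learning [2, 3, 4], bounds the gradient norm or the suboptimality. Such bounds cannot distinguish between global minimizers. An overparameterized model has a whole manifold of them, and their test errors differ.

For SGD with label noise, the selection is understood. The iterates drift along the manifold and decrease the trace of the Hessian [5, 7], with a correction at large learning rates [6]. The closest work to ours is by Gu et al. [8], who derive the drift of synchronous Local SGD on IID data. Related regularizers are known for decentralized SGD [9, 10] and for Adam, which penalizes the square roots of the diagonal entries of the Hessian [11]. For asynchronous SGD, Giladi et al. [12] study which minimizers are linearly stable. To our knowledge, the selection made by FedAsync has not been studied.

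FedAsync mixes stale *models*, whereas asynchronous SGD adds stale gradients to a fresh model. As a result, the minimizers stay stable however large the staleness is, and the recent global models behave like a population that averages out the noise. The amount of averaging depends on the curvature through the meeting probabilities of two renewal processes. This produces fractional powers of the Hessian that persist as the learning rate vanishes.

Our contributions are the following:

- We derive the drift of FedAsync along the manifold, with non-IID devices, local SGD steps and the proximal term. The error bound in our formula is uniform over all bounded staleness laws and all weighting functions.
- We prove that the resulting regularizer is always convex in the Hessian, with growth between linear and quadratic.
- We compute its exponent $p$ for the three weighting functions of [1], and show that every $p\in[1,2]$ occurs.
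- For every $p$, we determine the test error in a sparse regression model up to a constant factor.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $n$, $N$ | Numbers of devices and of examples |
| $H$, $\gamma$, $\rho$ | Local iterations, learning rate, proximal weight |
| $D_t=t-\tau$, $K$ | Staleness in epoch $t$, and its upper bound |
| $\alpha_t=\alpha s(D_t)$, $\bar\alpha=\mathbb E\alpha_t$ | Mixing weight and its mean |
| $\sigma$ | Level of label noise |
| $\Gamma$, $\nabla_\Gamma$ | Manifold of minimizers, and gradient along it |
| $A$, $A_i$ | Hessians on $\Gamma$ of the global loss and of the loss of device $i$ |
| $V$ | Variance profile (Section 3) |

## 2 Problem formulation

There are $N$ examples, with residuals $r_1,\dots,r_N\in C^4(\mathbb R^d)$. A sample on device $i\in[n]$ is a pair $z=(j,\xi)$. The index $j$ has probability $\pi_{ij}$. The noise $\xi$ is drawn independently from a fixed bounded law with mean $0$ and variance $1$. The loss is
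$$f(x;z)=\tfrac12\big(r_j(x)-\sigma\xi\big)^2,$$
and $F$ is the average over devices of the expected loss. We require only that $\sum_i\pi_{ij}>0$ for every $j$, so the devices may hold disjoint data.

Let $\Gamma$ be the set of points where all residuals vanish and their gradients are linearly independent. It is a manifold of global minimizers, with normal space spanned by the $\nabla r_j$. On $\Gamma$ we write
$$A_i=\sum_j\pi_{ij}\nabla r_j\nabla r_j^\top,\qquad A=\frac1n\sum_iA_i=\nabla^2F.$$
Functions of $A$ are applied to its $N$ nonzero eigenvalues. Training starts at a point $\theta_0\in\Gamma$, and we ask where it goes from there.

## 3 Methodology

We draw the staleness at random, as the experiments of [1] do. The $D_t$ are IID on $\{1,\dots,K\}$, and $x_t=\theta_0$ for $t\le0$. Fix $\alpha\in(0,1)$, $\rho\ge0$, and a function $s$ with values in $(0,1]$.

**Algorithm 1 (FedAsync [1]).** In epoch $t$:

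1. A uniformly random device, independent of $D_t$, starts from $y_0=x_{t-D_t}$.
2. For $h=1,\dots,H$, it draws a fresh sample $z_h$ and sets $y_h=y_{h-1}-\gamma[\nabla f(y_{h-1};z_h)+\rho(y_{h-1}-y_0)]$.
3. The server sets $x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_H$.

The weighting functions of [1] are *Poly*, $s(k)=(k+1)^{-a}$; *Const*, which is Poly with $a=0$; and *Hinge*, $s(k)=1/(1+a(k-k_0)_+)$ with $a>0$.

Our analysis reduces Algorithm 1 to one scalar function. For $0<\delta<1$, the **variance profile** $V(\delta)$ is the stationary variance of
$$u_t=(1-\alpha_t)u_{t-1}+\alpha_t\big((1-\delta)u_{t-D_t}+\xi_t\big).\tag{1}$$
We also use a random variable $J$ which, given $D_t$, equals $D_t$ with probability $\alpha_t$ and equals $1$ otherwise.

**Remark 1.** For SGD with batch size $B$, the analogue of $V(\delta)$ is about $1/(2B\delta)$. So $1/(2\delta V(\delta))$ is an effective batch size that depends on the curvature. Vogels et al. [13] use a similar quantity for gossip averaging.

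**Remark 2.** Tracing $x_t$ back through the averages gives a renewal process with steps distributed as $J$. For a tail of index $\nu$, whether two such processes must meet changes at $\nu=1/2$, as in the urn model of Hammond and Sheffield [14]. This is the origin of the threshold in Theorem 3(d).

## 4 Convergence analysis

All theorems are proved in the appendix. We begin with a property shared by all staleness laws and weighting functions.

**Theorem 1.** *$V(\delta)$ is nonincreasing, $\delta V(\delta)$ is nondecreasing, and $\delta V(\delta)\le1$.*

**Definition 1 (Regularizer).** For small $\gamma$, let
$$\varphi(\lambda)=\int_0^\lambda y\,V(\gamma Hy)\,dy,\qquad R=\operatorname{tr}\varphi(A)+\frac{H-1}{4Hn}\sum_i\operatorname{tr}A_i^2 .$$

By Theorem 1, $\varphi$ is convex and $\varphi'(\lambda)/\lambda$ is nonincreasing. The first term of $R$ carries all the dependence on staleness. The second comes from the local steps, and has an IID counterpart in [8].

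**Theorem 2.** *Let $\Gamma_\gamma=\{\theta\in\Gamma:\gamma(\rho+\max_j\|\nabla r_j(\theta)\|^2)<1\}$. There is a $C^1$ tangent vector field $b$ on $\Gamma_\gamma$ with the following properties.*

*(i) If $\dot\theta=b(\theta)$, $\theta(0)=\theta_0$, has a solution in $\Gamma_\gamma$ on $[0,S]$, then*
$$\max_{0\le t\le S/\sigma^2}\|x_t-\theta(\sigma^2t)\|\to0\quad\text{in probability as }\sigma\to0.$$

*(ii) On each compact subset of $\Gamma$, for all $\gamma\le\gamma_0$,*
$$b=-\frac{\bar\alpha\gamma^3H^2}{2\,\mathbb EJ}\Big[\nabla_\Gamma R+O\big(\gamma(V(\gamma)+H-1)\big)\Big].$$
*Neither $\gamma_0$ nor the implied constant depends on $\alpha$, $s$, $K$ or the staleness law.*

We now let $\gamma\to0$ with $\alpha$, $s$, $H$ and $\rho$ fixed. The staleness law, and hence $V$, may depend on $\gamma$.

**Definition 2 (Schatten exponent).** The family has exponent $p$ if $V(\lambda\gamma)/V(\gamma)\to\lambda^{p-2}$ for every $\lambda>0$.

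A *tail of index $\eta>0$* means a fixed law with $\mathbb P(D=k)\sim ck^{-1-\eta}$, conditioned on $D\le K$.

**Theorem 3.** *The set of possible exponents is exactly $[1,2]$. Moreover:*

*(a) If $\mathbb E[\alpha_tD_t]=O(1)$ and $\mathbb E[\alpha_tD_t\min(1,\bar\alpha\gamma D_t)]\to0$, then $p=1$.*

*(b) If $D_t\equiv K$ and $\bar\alpha K\sqrt\gamma\to\infty$, then $p=3/2$.*

*(c) For uniform staleness on $[K]$ and Poly with $0\le a<1$, if $K^{1-a}\gamma\to\infty$, then $p=2$.*

*(d) For a tail of index $\eta$ and Poly with $\nu=a+\eta<1$, if $K^\nu\gamma\to\infty$, then $p=\min(2,1/\nu)$.*

Table 2 collects the cases. Its entries equal to $1$ follow from (a). For Hinge, $ks(k)$ is bounded, and $\bar\alpha$ is $O(1/K)$ under constant staleness and $O(\log(2K)/K)$ under uniform staleness. For a tail, (a) follows by dominated convergence.

**Table 2: The exponent $p$.**

| Staleness | Const or Poly, $0\le a<1$ | Hinge |
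|---|---|---|
| Bounded independently of $\gamma$ | $1$ | $1$ |
| Constant $K$ | $3/2$ if $K^{1-a}\sqrt\gamma\to\infty$ | $1$ |
| Uniform on $[K]$ | $2$ if $K^{1-a}\gamma\to\infty$ | $1$ if $\gamma\log K\to0$ |
| Tail with $a+\eta<1$ | $\min(2,\frac1{a+\eta})$ if $K^{a+\eta}\gamma\to\infty$ | $1$ for every tail |
| Tail with $a+\eta>1$ | $1$ | $1$ for every tail |

**Corollary 1.** *Suppose that the family has exponent $p$, and that $H=1$ or $V(\gamma)\to\infty$. Let $\theta$ solve*
$$\dot\theta=-\nabla_\Gamma\operatorname{tr}A^p,\qquad\theta(0)=\theta_0\tag{2}$$
*on $[0,S]$, and put $c_\gamma=\bar\alpha\gamma^3H^pV(\gamma)/(2p\,\mathbb EJ)$. Then for every $\epsilon>0$,*
$$\lim_{\gamma\to0}\limsup_{\sigma\to0}\ \mathbb P\Big(\max_{0\le t\le S/(c_\gamma\sigma^2)}\|x_t-\theta(c_\gamma\sigma^2t)\|>\epsilon\Big)=0.$$

*Proof.* By monotonicity, the limit in Definition 2 is locally uniform. Theorem 2(ii) then gives $b/c_\gamma\to-\nabla_\Gamma\operatorname{tr}A^p$ locally uniformly. The limit field is locally Lipschitz, so Gronwall's inequality and Theorem 2(i) give the claim. ∎

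The proof of Theorem 3 shows that $V(\gamma)\to\infty$ in (b) with Const, and in (d) with $\nu\ge1/2$. In these cases the corollary holds for every $H$.

## 5 Case study

### 5.1 Setup

We use the diagonal linear network, for which SGD with label noise is known to recover sparse targets [16, 7]. In this section $d$ is the number of features. The parameter is $x=(x^+,x^-)\in\mathbb R^{2d}$, and the predictor is
$$\beta(x)=x^+\odot x^+-x^-\odot x^-.$$
The inputs $X_1,\dots,X_N$ are independent standard Gaussian vectors, split evenly among the devices. The target is $e_1$, so $r_j(x)=\langle X_j,\beta(x)-e_1\rangle$ and the test error is $\|\beta-e_1\|^2$.

### 5.2 Results

**Theorem 4.** *Fix $p\in[1,2]$. Let $N\to\infty$ with $d\ge N^2$ and $\log d=o(N)$. With probability tending to one, the following holds for every $\theta_0\in\Gamma$ with positive entries. The flow (2) exists for all time and is bounded. Every limit point $\hat\beta$ of its predictor equals $e_1$ if $p=1$. If $p>1$, every limit point satisfies*
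$$\|\hat\beta-e_1\|^2=\Theta\left(\min\left\{1,\ \Big(\frac{(\log d)^p}{N^{2-p}}\Big)^{1/(p-1)}\right\}\right),$$
*with constants that depend only on $p$.*

### 5.3 Discussion

Take $H=1$, with limits in the order of Corollary 1, followed by the limit of long flow time.

- With uniform staleness and $K=\lceil\gamma^{-3}\rceil$, Hinge recovers the target exactly. On the same data, Const and Poly with $a=1/2$ have test error of order one.
- With constant staleness $K\gg\gamma^{-1/2}$, Const has test error of order $\min\{1,(\log d)^3/N\}$.
- With a heavy tail as in Theorem 3(d) and $1/2<\nu<1$, the test error is $N^{-(2\nu-1)/(1-\nu)}$ up to powers of $\log d$. Every positive exponent occurs, and the hyperparameter $a$ moves it continuously.

These statements are asymptotic, and we have run no experiments. They assume fresh label noise, a start on $\Gamma$, and IID staleness that is independent of the device. Theorem 2 covers the crossover regimes and the case $a+\eta=1$, but we have not evaluated $V$ there.

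## 6 Conclusion

The weighting function of FedAsync determines which measure of sharpness the algorithm reduces. We derived this measure for every bounded staleness law, showed that its possible exponents fill the interval $[1,2]$, and computed the resulting learning curves. It remains open to treat staleness that is generated by a queue of devices with different speeds.

## References

[1] C. Xie, O. Koyejo, I. Gupta. Asynchronous federated optimization. arXiv:1903.03934.

[2] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. arXiv:2106.06639.

[3] Y. Fraboni, R. Vidal, L. Kameni, M. Lorenzi. A general theory for federated optimization with asynchronous and heterogeneous clients updates. arXiv:2206.10189.

[4] A. Alahyane, C. Comte, M. Jonckheere. Optimization trade-offs in asynchronous federated learning: a stochastic networks approach. arXiv:2603.26231.

[5] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.

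[6] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.

[7] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.

[8] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? arXiv:2303.01215.

[9] T. Zhu, F. He, K. Chen, M. Song, D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. arXiv:2306.02913.

[10] Z. Wang, M. Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.

[11] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. NeurIPS 2025.

[12] N. Giladi, M. Shpigel Nacson, E. Hoffer, D. Soudry. At stability's edge: how to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? ICLR 2020.

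[13] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. arXiv:2206.03093.

[14] A. Hammond, S. Sheffield. Power law Pólya's urn and fractional Brownian motion. Probab. Theory Related Fields, 2013.

[15] J. Tsitsiklis, D. Bertsekas, M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. IEEE Trans. Automat. Control, 1986.

[16] J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT 2021.

[17] F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim., 2004.

[18] W. Feller. An Introduction to Probability Theory and Its Applications, Vol. II, Chapter XVII.

[19] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. JMLR, 2010.

# Appendix

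## A Proofs

Throughout, $q_k=\mathbb E[\alpha_t\mathbf 1\{D_t=k\}]$, $q(z)=\sum_kq_kz^k$ and $m=1-\delta$. We put
$$\psi_\delta(z)=(1-\bar\alpha)z+m\,q(z),$$
so that $\psi_0(z)=\mathbb Ez^J$. We write $\oint$ for the average over $z=e^{i\omega}$, $\omega\in[-\pi,\pi]$.

### A.1 Proof of Theorem 1

Without noise, (1) contracts the maximum modulus of $K$ consecutive values by a fixed factor every $K$ steps. Its stationary solution is therefore
$$u_0=\sum_{t\le0}\alpha_t\Phi_t(m)\xi_t,$$
where $\Phi_t$ is a polynomial with nonnegative coefficients that depends only on $D_{t+1},\dots,D_0$. Hence
$$V(\delta)=\mathbb E[\alpha_0^2]\sum_{t\le0}\mathbb E\,\Phi_t(1-\delta)^2,\tag{3}$$
and $V$ is nonincreasing.

The variables $u_t-(1-\bar\alpha)u_{t-1}-m\sum_kq_ku_{t-k}$ are stationary martingale differences. So the spectral density of $u$ is proportional to $|1-\psi_\delta|^{-2}$. Define
$$\Delta(\omega)=\mathbb E\big[\alpha_t(1-\alpha_t)\big(1-\cos((D_t-1)\omega)\big)\big],$$
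$$I(\delta)=\oint\frac1{|1-\psi_\delta|^2},\qquad W(\delta)=\oint\frac{\Delta}{|1-\psi_\delta|^2}.$$
If $\operatorname{cor}(k)$ is the autocorrelation of $u$, then
$$W/I=\mathbb E\big[\alpha_t(1-\alpha_t)\big(1-\operatorname{cor}(D_t-1)\big)\big].\tag{4}$$
Square (1) and take expectations. Since $D_t$ is independent of the past, we obtain
$$\frac{\mathbb E\alpha_t^2}{V(\delta)}=2\bar\alpha\delta-\delta^2\,\mathbb E\alpha_t^2+\frac{2mW(\delta)}{I(\delta)}.\tag{5}$$
As $\mathbb E\alpha_t^2\le\bar\alpha$, this gives $\delta V\le1$.

On the unit circle, $\chi=q/(1-(1-\bar\alpha)z)$ satisfies $|\chi|\le1$. We have
$$\frac{|1-\psi_\delta|^2}{m}=|1-(1-\bar\alpha)z|^2\Big(\frac1m-2\operatorname{Re}\chi+m|\chi|^2\Big).$$
The last factor has derivative $|\chi|^2-m^{-2}\le0$ in $m$. Thus $m|1-\psi_\delta|^{-2}$ is pointwise nonincreasing in $\delta$, and so is $mW$.

Next, $\psi_\delta(0)=0$ and $|\psi_\delta|<1$ on the closed disc. The mean value property, applied to $\operatorname{Re}\frac{1+\psi_\delta}{1-\psi_\delta}$, gives
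$$\oint\frac{1-|\psi_\delta|^2}{|1-\psi_\delta|^2}=1.$$
Expanding the numerator, we get
$$\bar\alpha\delta(2-\bar\alpha\delta)\,I=1-\oint\Big[2(1-\bar\alpha)\big(\bar\alpha-\operatorname{Re}(\bar zq)\big)+m\big(\bar\alpha^2-|q|^2\big)\Big]\frac{m}{|1-\psi_\delta|^2}.$$
Both factors of the integrand are nonnegative and nonincreasing in $\delta$. So the left side is nondecreasing, and hence so is $\delta I$. After division by $\delta$, the right side of (5) is therefore nonincreasing. This shows that $\delta V$ is nondecreasing. ∎

### A.2 Proof of Theorem 2(i)

We expand around a reference point that is frozen during a block of epochs, as in [5, 6]. We track a weighted average of recent iterates, in the spirit of [15].

Fix a compact set $U\subset\Gamma_\gamma$. In this subsection, constants may depend on everything except $\sigma$ and $\theta\in U$. Write $g_j=\nabla r_j(\theta)$, and let $P$ be the orthogonal projection onto the tangent space at $\theta$.

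**Step 1: the linearized process.** Substitute $y_h=\theta+\sigma\hat u_h+\sigma^2\hat v_h$ into the local update, with $z_h=(j,\xi)$, and match powers of $\sigma$:
$$\hat u_h=\hat u_{h-1}-\gamma\big[(g_j^\top\hat u_{h-1}-\xi)g_j+\rho(\hat u_{h-1}-\hat u_0)\big],$$
$$\begin{aligned}\hat v_h=\hat v_{h-1}-\gamma\big[&(g_j^\top\hat v_{h-1}+\tfrac12\hat u_{h-1}^\top\nabla^2r_j\hat u_{h-1})g_j\\&+(g_j^\top\hat u_{h-1}-\xi)\nabla^2r_j\hat u_{h-1}+\rho(\hat v_{h-1}-\hat v_0)\big].\end{aligned}$$
In epoch $t$, the first recursion gives $\hat u_H=M_t\hat u_0+\zeta_t$. The matrix $M_t$ depends only on the sampled indices. It fixes tangent vectors and preserves the normal space. The vector $\zeta_t$ is bounded, normal, and linear in the noise variables.

The matrix $(1-\gamma\rho)\mathrm{Id}-\gamma g_jg_j^\top$ has eigenvalues in $(0,1-\gamma\rho]$. Induction on $h$ gives $\|M_tu\|\le\|u\|$. Equality forces $u$ to be orthogonal to every sampled $g_j$, and then $M_tu=u$.

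Consider, on the normal space, the recursion
$$u_t=(1-\alpha_t)u_{t-1}+\alpha_t(M_tu_{t-D_t}+\zeta_t).\tag{6}$$
Its state consists of the last $K$ vectors, measured by their largest norm. Without the $\zeta_t$, this norm never increases.

Call a run of $N+K$ epochs *good* if their first sampled indices go cyclically through $[N]$. This has positive probability. Start a good run from a state of norm $1$, with the $\zeta_t$ removed, and suppose that $\|u_t\|=1$ in one of its last $K$ epochs. Strict convexity of the ball gives
$$u_t=u_{t-1}=M_tu_{t-D_t}=u_{t-D_t},$$
and this vector is orthogonal to the gradients sampled in epoch $t$. Repeating the argument $N$ times shows that $u_t$ is orthogonal to all $g_j$. This is impossible for a nonzero normal vector.

The indices and staleness values of a run take finitely many values. By compactness, every good run therefore contracts by a fixed factor less than $1$. It follows that the norm of the noiseless evolution over $t$ epochs has moments of every order that decay exponentially in $t$. Hence (6) has a stationary solution $u^*$ with bounded moments of every order, and every solution approaches it exponentially fast in these moments.

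In the frame $g_1,\dots,g_N$, the second moments of the stationary state solve a linear fixed-point equation with $C^1$ coefficients and spectral radius less than $1$. So $\Sigma=\mathbb E\,u_0^*u_0^{*\top}$ is $C^1$ in $\theta$.

**Step 2: the drift.** Since $Pg_j=0$, the second recursion gives $P\hat v_H=P\hat v_0+Q$, where
$$Q=-\gamma\sum_{h=1}^H(1-\gamma\rho)^{H-h}\big(g_{j_h}^\top\hat u_{h-1}-\xi_h\big)P\,\nabla^2r_{j_h}\hat u_{h-1}.$$
Let $\bar Q(u)$ be the expectation of $Q$ over the device and its samples when $\hat u_0=u$. It is a quadratic form plus a constant. Define the $C^1$ field
$$b(\theta)=\frac{\bar\alpha}{\mathbb EJ}\,\mathbb E\,\bar Q(u_0^*).\tag{7}$$

**Step 3: one block.** Let $w_k=\mathbb P(J>k)/\mathbb EJ$ for $0\le k<K$. These weights sum to $1$. For any sequence, write $\bar x_t=\sum_kw_kx_{t-k}$.

Put $\ell=\lceil\sigma^{-1/100}\rceil$. Call the state at time $0$ *settled at $\theta$* if
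$$x_{-k}=\theta+\sigma u_{-k}+\sigma^2v_{-k}\qquad(0\le k<K),$$
where each $u_{-k}$ is normal with norm at most $\ell^{1/4}$, each $v_{-k}$ is tangent with norm at most $\ell^3$, and $\bar v_0=0$.

From such a state, continue $u_t$ by (6). Continue $v_t$ by $v_t=(1-\alpha_t)v_{t-1}+\alpha_t\hat v_H$, with $(\hat u_0,\hat v_0)=(u_{t-D_t},v_{t-D_t})$. The linear part of both recursions is nonexpansive. So, surely, $\|u_t\|=O(\ell)$ and $\|v_t\|=O(\ell^3)$ for $t\le\ell$.

The Taylor remainder in each epoch is $O(\sigma^3\ell^9)$. Within distance $O(\sigma\ell)$ of $\theta$, the true local map is $(1+O(\sigma\ell))$-Lipschitz. By induction,
$$x_t=\theta+\sigma u_t+\sigma^2v_t+O(\sigma^{2.9})\qquad(t\le\ell).\tag{8}$$

Let $\theta'$ be the point of $\Gamma$ nearest to $\bar x_\ell$. The nearest-point projection sends $\theta+\sigma\bar u_\ell$ to $\theta$, and its derivative there is $P+O(\sigma\ell)$. Thus
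$$\theta'=\theta+\sigma^2P\bar v_\ell+O(\sigma^{2.9}).\tag{9}$$

The tangent components obey
$$Pv_t=(1-\alpha_t)Pv_{t-1}+\alpha_t(Pv_{t-D_t}+Q_t),\qquad\|Q_t\|=O(\ell^2).\tag{10}$$
Since $w_0\mathbb P(J=k)+w_k=w_{k-1}$, with $w_K=0$, we have
$$\mathbb E[P\bar v_t-P\bar v_{t-1}]=w_0\sum_kq_k\,\mathbb E\bar Q(u_{t-k}).$$
By Step 1, this equals $b(\theta)+O(\ell^{1/2}e^{-ct})$. Summing over $t$ and using (9),
$$\mathbb E[\theta'-\theta]=\sigma^2\ell\big(b(\theta)+o(1)\big),\qquad\|\theta'-\theta\|=O(\sigma^2\ell^3).\tag{11}$$

We now check that the state at time $\ell$ is settled at $\theta'$ with probability $1-O(\sigma^3)$. By (8) and (9), its normal coordinates at $\theta'$ are $u_{\ell-k}+o(1)$. Its tangent coordinates are $P(v_{\ell-k}-\bar v_\ell)+o(1)$, and their weighted mean is exactly zero by the choice of $\theta'$.

The $u_{\ell-k}$ have bounded moments of every order. So Markov's inequality gives the bound on the normal coordinates with the stated probability.

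By (10), each of $Pv_{t+1},\dots,Pv_{t+K}$ is, up to $O(\ell^2)$, a convex combination of $Pv_{t-K+1},\dots,Pv_t$ that gives weight at least $(1-\alpha)^K$ to $Pv_t$. So every $K$ epochs, the diameter of the last $K$ values is multiplied by at most $1-(1-\alpha)^K$ and increased by $O(\ell^2)$. At time $\ell$ it is $O(\ell^2)$, which gives the bound on the tangent coordinates.

**Step 4: all blocks.** Let $U$ be a compact neighborhood of the trajectory. The initial state is settled at $\theta_0$. Apply Step 3 conditionally to $O(1/(\sigma^2\ell))$ successive blocks, stopping if a state is not settled or its reference point leaves $U$.

The probability of meeting an unsettled state is $O(\sigma)$. By (11), the reference points follow the Euler scheme for $b$ with step $\sigma^2\ell$. The errors are a total bias $o(1)$ and a martingale of variance $O(\sigma^2\ell^5)=o(1)$. Doob's and Gronwall's inequalities show that the reference points converge uniformly to the trajectory, in probability. In particular they stay in $U$ with probability tending to one. Finally, (8) controls the iterates within each block. ∎

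### A.3 Proof of Theorem 2(ii)

Constants here do not depend on $\alpha$, $s$, $K$ or the staleness law.

Let $\Sigma_{i,h}$ be the second moment of $\hat u_h$ on device $i$, when $\hat u_0$ is an independent copy of $u_0^*$. Each sample is independent of the preceding local iterate. For a tangent vector $v$,
$$\partial_vA_i=\sum_j\pi_{ij}\big(\nabla^2r_j\,vg_j^\top+g_jv^\top\nabla^2r_j\big).$$
So (7) becomes
$$\langle b,v\rangle=-\frac{\bar\alpha\gamma}{2\,\mathbb EJ}\sum_{h=0}^{H-1}(1-\gamma\rho)^{H-1-h}\,\frac1n\sum_i\operatorname{tr}\big(\Sigma_{i,h}\,\partial_vA_i\big).\tag{12}$$
The noise variables are independent and centered, so the recursion for $\hat u_h$ gives
$$\Sigma_{i,h}=\Sigma+h\gamma^2A_i+O(\gamma\|\Sigma\|+h\gamma^3).\tag{13}$$

It remains to compute $\Sigma$, and we work on the normal space. The matrix $\bar M=\mathbb EM_t$ is an average of polynomials in the $A_i$, so it is symmetric. Write $\bar M=\mathrm{Id}-\gamma H\tilde A$, where $\tilde A=A+O(\gamma)$. For small $\gamma$, its eigenvalues lie in $(0,1)$.

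Set $\zeta_t'=(M_t-\bar M)u^*_{t-D_t}+\zeta_t$. Unrolling (6) with the polynomials of A.1 gives
$$u_0^*=\sum_{t\le0}\alpha_t\Phi_t(\bar M)\zeta'_t.$$
Given the whole staleness sequence, the $\zeta_t'$ are martingale differences. Moreover, $\Phi_t$ is independent of $(\alpha_t,\zeta_t')$. By stationarity, $Z=\mathbb E[\zeta_t'\zeta_t'^\top\mid D_t]$ does not depend on $D_t$. Hence
$$\Sigma=\mathbb E[\alpha_0^2]\sum_{t\le0}\mathbb E\big[\Phi_t(\bar M)\,Z\,\Phi_t(\bar M)\big],\qquad Z=\gamma^2H\tilde A+O(\gamma^3+\gamma^2\|\Sigma\|).$$

The map $Z\mapsto\Sigma$ is linear and preserves the semidefinite order. By (3), it sends $\mathrm{Id}$ to $V(\gamma H\tilde A)$ and $\tilde A$ to $\tilde AV(\gamma H\tilde A)$. Theorem 1 gives $\|V(\gamma H\tilde A)\|=O(V(\gamma))=O(1/\gamma)$. Thus $\|\Sigma\|\le O(\gamma)(1+\|\Sigma\|)$, so $\|\Sigma\|=O(\gamma)$. Substituting this back,
$$\Sigma=\gamma^2H\tilde AV(\gamma H\tilde A)+O(\gamma^3V(\gamma)).$$

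By Theorem 1, $\lambda\mapsto\lambda V(\gamma H\lambda)$ is $O(V(\gamma))$-Lipschitz on compact subsets of $(0,\infty)$. A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. So we may replace $\tilde A$ by $A$ in the last display.

Insert the result and (13) into (12). The identities
$$\partial_v\operatorname{tr}\varphi(A)=\operatorname{tr}\big(AV(\gamma HA)\,\partial_vA\big),\qquad\partial_v\operatorname{tr}A_i^2=2\operatorname{tr}(A_i\,\partial_vA_i)$$
give the stated formula. ∎

### A.4 Proof of Theorem 3

Theorem 1 gives $\lambda^{-1}\le V(\lambda\gamma)/V(\gamma)\le1$ for $\lambda\ge1$. So every exponent lies in $[1,2]$. Parts (a) and (d) attain all these values.

Below, $\delta=\lambda\gamma$ with $\lambda$ fixed. On the unit circle, $|1-\psi_\delta|\ge\bar\alpha\delta\ge|\psi_\delta-\psi_0|$. Therefore
$$|1-\psi_\delta|\ge\tfrac13\big(\bar\alpha\delta+|1-\psi_0|\big).\tag{14}$$

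**(a)** Here $\mathbb EJ=O(1)$ and $\mathbb P(J=1)\ge1-\alpha$. We first show that $Y=|1-\psi_0(e^{i\omega})|$ is at least $c|\omega|$. For $0<\omega\le\pi/2$,
$$Y\ge\mathbb E\sin(J\omega)\ge(1-\alpha)\sin\omega-\mathbb E\big[|\sin(J\omega)|\,\mathbf 1\{J\omega>\pi\}\big].$$
By Cauchy–Schwarz, Markov's inequality and $\sin^2\le2(1-\cos)$, the last expectation is at most $(2Y\omega\,\mathbb EJ/\pi)^{1/2}$. This forces $Y\ge c\omega$. For $\pi/2\le\omega\le\pi$, the real part gives $Y\ge1-\alpha$.

Put $\epsilon=\bar\alpha\delta$. The hypothesis implies $\mathbb E[J\min(1,\epsilon J)]\to0$. Also, for fixed $y$,
$$|q(e^{i\epsilon y})/\bar\alpha-1|\le\delta|y|\,\mathbb E[\alpha_tD_t]\to0.$$
Since $1-\psi_\delta=1-\psi_0+\delta q$, it follows that
$$\epsilon^{-1}\big(1-\psi_\delta(e^{i\epsilon y})\big)=1-iy\,\mathbb EJ+o(1).$$
By (14) and dominated convergence, $\epsilon I(\delta)=1/(2\,\mathbb EJ)+o(1)$.

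The integrands of $W(\delta)$ and $W(0)$ are both $O(\Delta(\omega)/\omega^2)$. In particular $W(0)=O(\mathbb E[\alpha_tD_t])=O(1)$. For a fixed large $L$, the range $|\omega|\le L\epsilon$ contributes
$$O\big(\mathbb E[\alpha_tD_t\min(1,L\epsilon D_t)]\big)=o(1)$$
to each integral. Outside this range, the ratio of the integrands is $1+O(1/L)$. Hence $W(\delta)=W(0)+o(1)$. Now (5) gives
$$\frac{\mathbb E\alpha_t^2}{\bar\alpha\,\delta V(\delta)}=2+4W(0)\,\mathbb EJ+o(1).$$
The main term does not depend on $\lambda$, so $p=1$.

**(b)** Here $\alpha_t\equiv\bar\alpha$. The autocorrelations satisfy $\operatorname{cor}(0)=1$ and
$$\operatorname{cor}(k)=(1-\bar\alpha)\operatorname{cor}(k-1)+\bar\alpha m\operatorname{cor}(K-k)\qquad(1\le k<K).$$
The coefficients sum to less than $1$, so the solution is unique. Define $\varrho\in(0,1)$ and $\kappa$ by
$$\frac{(1-\varrho)^2}{\varrho}=\frac{\bar\alpha^2(1-m^2)}{1-\bar\alpha},\qquad\kappa=\frac{\bar\alpha m}{1-(1-\bar\alpha)\varrho}.$$
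Substitution verifies that $\operatorname{cor}(k)=(\varrho^k+\kappa\varrho^{K-k})/(1+\kappa\varrho^K)$. Thus
$$1-\operatorname{cor}(K-1)=\frac{(1-\kappa\varrho)(1-\varrho^{K-1})}{1+\kappa\varrho^K}.$$
We have $1-\varrho\sim\bar\alpha\sqrt{2\delta/(1-\bar\alpha)}$, so the hypothesis gives $\varrho^K\to0$. Also
$$1-\kappa\varrho=\frac{1-\varrho+\bar\alpha\delta\varrho}{\bar\alpha+(1-\bar\alpha)(1-\varrho)}\sim\sqrt{\frac{2\delta}{1-\bar\alpha}}.$$
By (4) and (5), $V(\delta)\sim\bar\alpha/\sqrt{8(1-\bar\alpha)\delta}$. So $p=3/2$.

**(c)** Here $q_k=\alpha(k+1)^{-a}/K$ and $\bar\alpha=\Theta(K^{-a})$. Write $1/(1-\psi_\delta(z))=\sum_{t\ge0}G_tz^t$. Then $G_t$ is the probability of a visit to $t$ by the renewal process with defective step law $\psi_\delta$. We have
$$\operatorname{cor}(k)=\frac{\sum_tG_tG_{t+k}}{\sum_tG_t^2}\ge0,\qquad\sum_tG_t=\frac1{\bar\alpha\delta},\qquad\sum_tG_t^2\ge\sum_t(1-\bar\alpha)^{2t}\ge\frac1{2\bar\alpha}.$$

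Each step kills the process or has length at least $K/2$ with probability at least $\sum_{k\ge K/2}q_k\ge c\bar\alpha$. So the expected number of visits to any $K$ consecutive sites is $O(1/\bar\alpha)$. It follows that
$$\sum_{k<K}\operatorname{cor}(k)=O\big(1/(\bar\alpha\delta)\big)=o(K).$$
Splitting the sum at $\epsilon K$, for any fixed $\epsilon>0$, gives
$$\sum_kq_k\operatorname{cor}(k-1)\le\bar\alpha\big(O(\epsilon^{1-a})+o(1)\big).$$
So this sum is $o(\bar\alpha)$. Since $\mathbb E[\alpha_t(1-\alpha_t)]\ge(1-\alpha)\bar\alpha$, equations (4) and (5) yield
$$V(\delta)\sim\frac{\mathbb E\alpha_t^2}{2\,\mathbb E[\alpha_t(1-\alpha_t)]}.$$
This does not depend on $\lambda$, so $p=2$.

**(d)** Mark the quantities of the unconditioned law by $\infty$. Its step satisfies $\mathbb P(J^\infty=k)\sim c'k^{-1-\nu}$ with $0<\nu<1$. For such a law, the classical expansion of the characteristic function [18] is
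$$1-\psi_0^\infty(e^{i\omega})\sim c_1e^{-i\pi\nu/2}\omega^\nu\qquad(\omega\downarrow0),$$
with $c_1>0$. The real part of the left side is at least $(1-\alpha)(1-\cos\omega)$. So $|1-\psi_0^\infty|\ge c|\omega|^\nu$ on $[-\pi,\pi]$.

We have $\psi_0=z+\sum_kq_k(z^k-z)$. Conditioning removes terms of total size $O(K^{-\nu})=o(\delta)$ and multiplies the remaining $q_k$ by a common factor $1+o(1)$. Thus $\psi_0-\psi_0^\infty=o(\delta+|\omega|^\nu)$, uniformly in $\omega$. By (14),
$$|1-\psi_\delta|\ge c(\delta+|\omega|^\nu).$$

Also $\Delta(\omega)=O(|\omega|^\nu)$. Dominated convergence, with a majorant $O(|\omega|^{-\nu})$, gives $W(\delta)\to W^\infty(0)\in(0,\infty)$ and $\delta I(\delta)\to0$. By (5), $V(\delta)/I(\delta)$ tends to a positive constant independent of $\lambda$. There are three cases.

- If $\nu<1/2$, then $I(\delta)\to I^\infty(0)<\infty$ by dominated convergence. So $p=2$.
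- If $\nu=1/2$, the ranges $|\omega|\le L\delta^2$ and $|\omega|\ge1/L$ contribute $O(1)$ for fixed $L$. Between them, the integrand is $c_1^{-2}/|\omega|$ times a factor that is uniformly close to $1$ for large $L$ and small $\gamma$. Hence $I(\delta)\sim\frac{2}{\pi c_1^2}\log(1/\delta)$, and $p=2$.
- If $\nu>1/2$, substitute $\omega=\delta^{1/\nu}y$. Dominated convergence gives
$$I(\delta)\sim\frac{\delta^{1/\nu-2}}{\pi}\int_0^\infty\frac{dy}{|\bar\alpha^\infty+c_1e^{-i\pi\nu/2}y^\nu|^2}.$$
So $p=1/\nu$. ∎

### A.5 Proof of Theorem 4

Let $X$ be the $N\times d$ data matrix, which has rank $N$ almost surely. Let $c_k$ be its $k$th column divided by $\sqrt N$. Define
$$M(\beta)=\sum_k|\beta_k|\,c_kc_k^\top,\qquad\mathcal S(\beta)=\operatorname{tr}M(\beta)^p.$$
Call $\beta$ *feasible* if $\sum_k\beta_kc_k=c_1$.

**Step 1: the flow minimizes $\mathcal S$.** We use the entropy argument for Hessian Riemannian flows [17]. Put $w=\theta\odot\theta\in\mathbb R^{2d}$ and $\tilde X=[X,-X]$. The nonzero eigenvalues of $A$ are those of $4\sum_k(w_k^++w_k^-)c_kc_k^\top$. So $\operatorname{tr}A^p$ is a function $\mathcal R(w)$ that is convex, coercive and nondecreasing on the nonnegative orthant, and smooth in its interior.

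While $w>0$, the flow (2) reads
$$\frac{d}{dt}\log w=-4\big(\nabla\mathcal R(w)-\tilde X^\top\lambda\big)$$
for some multiplier $\lambda(t)$. For any $w^*\ge0$ with $\tilde Xw^*=Xe_1$, convexity gives
$$\frac d{dt}\sum_k(w_k-w_k^*\log w_k)=-4\langle\nabla\mathcal R(w),w-w^*\rangle\le-4\big(\mathcal R(w)-\mathcal R(w^*)\big).$$

Taking $w^*=w(0)$ shows that $w$ stays in a compact subset of the open orthant on bounded time intervals. So the flow exists for all time. It is bounded because $\mathcal R(w)$ is nonincreasing.

Now take for $w^*$ a minimizer. The sum on the left is bounded below, so $\mathcal R(w)$ tends to its minimum. That minimum is $4^p$ times the minimum of $\mathcal S$ over feasible vectors, and $4^p\mathcal S(\beta(\theta))\le\mathcal R(w)$. Hence every limit point $\hat\beta$ minimizes $\mathcal S$ over feasible vectors.

**Step 2: events of high probability.** Write $L=\log d$ and $\mu=\|c_1\|^2$. Rotate $\mathbb R^N$ so that $c_1$ lies on the positive first axis. For $k\ge2$, write $\sqrt N c_k=(z_k,y_k)\in\mathbb R\times\mathbb R^{N-1}$. These are independent standard Gaussians. By Gaussian tail bounds and $L=o(N)$, with probability tending to one,
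$$\tfrac12\le\mu\le2,\qquad|z_k|\le2\sqrt L,\qquad\|y_k\|^2\ge N/2\qquad(k\ge2).$$
We also use [19, Theorem 1]: with probability $1-O(e^{-cN})$,
$$\frac{\|Xv\|}{\sqrt N}\ge\frac14\|v\|-9\sqrt{\frac LN}\,\|v\|_1\quad\text{for all }v\in\mathbb R^d.\tag{15}$$

**Step 3: the upper bound.** Define
$$\epsilon=1-\hat\beta_1,\qquad\varsigma=\sqrt{L/N}\sum_{k\ge2}|\hat\beta_k|,\qquad\Lambda=N^{1-p/2}L^{-p/2}.$$
The first coordinate of the feasibility constraint gives $|\epsilon|\le3\varsigma$.

For a positive semidefinite matrix $M$, $\operatorname{tr}M^p$ is at least the sum of the $p$th powers of its diagonal entries. Applying Jensen's inequality to the last $N-1$ entries gives
$$\mu^p=\mathcal S(e_1)\ge\mathcal S(\hat\beta)\ge\mu^p|\hat\beta_1|^p+2^{-p}\Lambda\varsigma^p.\tag{16}$$
Since $1-|1-\epsilon|^p\le p|\epsilon|$, we obtain $\Lambda\varsigma^p=O(\varsigma)$.

If $p=1$, then $\Lambda\to\infty$. So $\varsigma=0$ and $\hat\beta=e_1$.

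If $p>1$, then $\varsigma=O(\Lambda^{-1/(p-1)})$. Applying (15) to $v=\hat\beta-e_1$ gives $\|\hat\beta-e_1\|=O(\varsigma)$. In addition, since $p\le2$,
$$\tfrac14\|\hat\beta\|^2\le\operatorname{tr}M(\hat\beta)^2\le\mathcal S(\hat\beta)^{2/p}\le4.$$
Thus $\|\hat\beta-e_1\|=O(\epsilon_*)$, where $\epsilon_*=\min\{1,\Lambda^{-1/(p-1)}\}$.

**Step 4: the lower bound for $p>1$.** We construct a feasible vector with smaller $\mathcal S$ than $e_1$.

For large $d$, we have $\mathbb P(|z_k|\ge\sqrt L/2)\ge d^{-1/4}$. Since $d\ge N^2$, with probability tending to one at least $2N$ indices $k\ge2$ have this property. Take the first $2N$ of them. Collect their $z_k$ in a vector $z$, and their $y_k$ in an $(N-1)\times2N$ matrix $Y$.

The matrix $Y$ is standard Gaussian and independent of $z$. Let $\Pi$ be the orthogonal projection onto its kernel, which is a uniformly random subspace of dimension $N+1$. With probability tending to one,
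$$\|Y\|_{\mathrm{op}}\le3\sqrt N,\qquad\|\Pi z\|^2\ge\|z\|^2/4\ge NL/8.$$
The vector $\beta^\circ=\sqrt{\mu N}\,\Pi z/\|\Pi z\|^2$, supported on the chosen indices, is feasible. It satisfies $\|\beta^\circ\|\le4/\sqrt L$.

Since $c_kc_k^\top\preceq\frac2N\operatorname{diag}(z_k^2,\,y_ky_k^\top)$, we have $M(\beta^\circ)\preceq\operatorname{diag}(\mu',B)$, where
$$\mu'=\frac2N\sum_k|\beta_k^\circ|z_k^2=O\big(\sqrt{L/N}\big),\qquad B=\frac2N\,Y\operatorname{diag}(|\beta^\circ|)\,Y^\top.$$
For large $N$, $\mu'\le\mu/2$. Also $\|B\|_F\le18\|\beta^\circ\|$, so Hölder's inequality gives $\operatorname{tr}B^p\le N^{1-p/2}\|B\|_F^p=O(\Lambda)$.

By monotonicity of $\operatorname{tr}M^p$, for $0\le t\le1$,
$$\mathcal S\big((1-t)e_1+t\beta^\circ\big)\le\mu^p(1-t/2)+O(\Lambda t^p).$$
Take $t=c\epsilon_*$, with $c>0$ small enough in terms of $p$. The right side is then at most $\mu^p(1-t/4)$. The last inequality of (16) now gives $|\hat\beta_1|^p\le1-t/4$, and hence $1-\hat\beta_1\ge t/(4p)$.

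Together with Step 3, this shows that $\|\hat\beta-e_1\|^2=\Theta(\epsilon_*^2)$, which is the stated rate. ∎
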